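# A Short Proof of the Error Bound for Sequential Monte Carlo Simulated Annealing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we give a short proof of the error bound of Zhou and Chen for Sequential Monte Carlo Simulated Annealing (SMC-SA). One test function accounts for an entire iteration, so the induction reduces to computing a conditional mean and a conditional variance. The original statement is false as written: it needs corrections to its conditioning, its initial constant and, for rapidly mixing moves, one coefficient. We show that each correction is necessary, and prove the corrected bound under the original hypotheses. The proof in fact gives a stronger mean square bound with a smaller propagation factor.

## I. INTRODUCTION

SMC-SA is a global optimization algorithm introduced by Zhou and Chen [9]. It approximates a sequence of Boltzmann distributions by a population that is repeatedly reweighted, resampled, and moved by a Metropolis step, and it belongs to the family of SMC samplers [4]. The main result of [9], its Theorem 2, bounds the approximation error by a recursion in the temperatures and sample sizes. Its derivation follows the three steps separately, using a quoted ergodicity theorem, two corollaries, two lemmas, and a Taylor expansion.

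Our approach is to treat the three steps at once. The Metropolis kernel dominates a multiple of its own target. As a result, the conditional mean error on a test function with values in $[0,1]$ is controlled by the previous error on one explicit, nonrandom function with values in $[0,1]$. All that remains is the variance of an average of independent variables.

The ingredients come from earlier work. The closest argument, and the simplest we know for SMC samplers, is the root mean square induction of Beskos, Jasra, Muzaffer and Stuart [2], which follows Rebeschini and van Handel [7]. It loses a factor of two per iteration and therefore does not give the recursion of [9]. Giraud and Del Moral [5] obtain bounds for annealed models that do exploit mixing, by estimating Feynman–Kac semigroups. Propagating a centered test function backward is a standard device of that theory [3], [8]. Minorization by the target was used by Mengersen and Tweedie [6] for the independence sampler. Our estimate for the initial sample is that of Agapiou et al. [1, Theorem 2.1], which we reprove. None of these results is assumed below.

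The contributions are:

- A self-contained proof, without auxiliary lemmas, of a corrected and strengthened form of [9, Theorem 2].
- An example showing that the uncorrected statement cannot be proved, and that none of the three corrections can be omitted.

Section II recalls the algorithm and the original statement. Section III contains the proof, the example, and a comparison with earlier proofs. Section IV concludes.

## II. REVISITING SMC-SA

Let $\mathcal X\subset\mathbb R^n$ be compact, with Lebesgue measure $\lambda(\mathcal X)>0$. Let $H$ be continuous on $\mathcal X$, with $H_l\le H\le H_u$ and maximum $H^*$. As in [9], we take $H>0$, which can be arranged by adding a constant. We write $\|\cdot\|$ for the supremum norm, $\langle\mu,\phi\rangle=\int\phi\,d\mu$, and $\mathcal B^+(\mathcal X)$ for the bounded nonnegative measurable functions.

The temperatures $T_k>0$, sample sizes $N_k$, and symmetric proposal densities $g_k$ are deterministic. The temperatures need not decrease, and $1/T_0=0$ is allowed. The Boltzmann distribution $\pi_k$ has density $\pi_k^d\propto\exp(H/T_k)$. Define

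$$
\Delta_k=\left|\frac1{T_k}-\frac1{T_{k-1}}\right|,\qquad
G_k=\frac{\pi_k^d/\pi_{k-1}^d}{\min_{\mathcal X}(\pi_k^d/\pi_{k-1}^d)}.
$$

Any two values of $H$ differ by at most $H^*$, so

$$
1\le G_k\le e^{H^*\Delta_k}. \tag{1}
$$

The initial distribution $\nu$ has density $\nu^d$, and $w=\pi_0^d/\nu^d$. We take $w$ bounded, since otherwise the bounds are vacuous.

**Algorithm 1: SMC-SA**

- Initialization: draw $x_0^1,\dots,x_0^{N_0}$ independently from $\nu$, and set $\mu_0=\sum_i w(x_0^i)\delta_{x_0^i}\big/\sum_i w(x_0^i)$.
- For $k=1,2,\dots$:
  - Importance Updating: set $\tilde\mu_k=G_k\mu_{k-1}/\langle\mu_{k-1},G_k\rangle$.
  - Resampling: draw $N_k$ independent points $\tilde x_k^i$ from $\tilde\mu_k$.
  - SA Move: independently draw $x_k^i\sim P_k(\tilde x_k^i,\cdot)$, and set $\mu_k=N_k^{-1}\sum_i\delta_{x_k^i}$.

Here $P_k$ is the Metropolis kernel on $\mathcal X$,

$$
P_k(x,dy)=\min\left\{1,\frac{\pi_k^d(y)}{\pi_k^d(x)}\right\}g_k(y|x)\,dy+s_k(x)\,\delta_x(dy), \tag{2}
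$$

where $s_k(x)$ is the rejection probability. It preserves $\pi_k$, because $\min\{\pi_k^d(x),\pi_k^d(y)\}g_k(y|x)$ is symmetric in $x$ and $y$. Let $\mathcal F_k$ be the $\sigma$-field generated by the samples through iteration $k$. By construction, given $\mathcal F_{k-1}$, the points $x_k^i$ are i.i.d. with law $\tilde\mu_kP_k$.

The only further hypothesis is the one made in [9].

**Assumption 1:** For each $k\geq 1$ there is $\varepsilon_k>0$ with $g_k(y|x)\ge\varepsilon_k$ for all $x,y\in\mathcal X$.

Put $\epsilon_k=\varepsilon_k\lambda(\mathcal X)e^{(H_l-H_u)/T_k}$. Theorem 2 of [9] asserts that, for $\phi\in\mathcal B^+(\mathcal X)$,

$$
E\big[|\langle\mu_k-\pi_k,\phi\rangle|\,\big|\,\mathcal F_{k-1}\big]\le\hat c_k\|\phi\|, \tag{3}
$$

where

$$
\hat c_0=\frac{\|w\|^2}{N_0},\qquad
\hat c_k=(1-\epsilon_k)\left(\frac1{\sqrt{N_k}}+e^{H^*\Delta_k}\hat c_{k-1}\right). \tag{4}
$$

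Section III-B shows that three corrections are unavoidable:

1. The expectation must be unconditional.
2. The initial constant must be of order $N_0^{-1/2}$.
3. The coefficient of $N_k^{-1/2}$ must be at least $1/2$.

## III. CONVERGENCE ANALYSIS

### A. Error Bounds

Define

$$
e_k^2=\sup_{0\le\phi\le1}E\big[\langle\mu_k-\pi_k,\phi\rangle^2\big],\qquad
\theta_k=\frac{\varepsilon_k}{\|\pi_k^d\|},\qquad
r_k=(1-\theta_k)e^{H^*\Delta_k},
$$

where $e_k\ge 0$ and the supremum is over nonrandom measurable functions.

**Theorem 1:** Under Assumption 1,

$$
e_0^2\le\frac{\|w\|}{N_0},\qquad e_k^2\le\frac1{4N_k}+r_k^2e_{k-1}^2,\quad k\ge1. \tag{5}
$$

In particular, $E|\langle\mu_k-\pi_k,\phi\rangle|\le c_k\|\phi\|$ for all $\phi\in\mathcal B^+(\mathcal X)$, where

$$
c_0=\sqrt{\frac{\|w\|}{N_0}},\qquad
c_k=\frac{\max\{1-\epsilon_k,\,1/2\}}{\sqrt{N_k}}+(1-\epsilon_k)e^{H^*\Delta_k}c_{k-1}. \tag{6}
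$$

*Proof of Theorem 1:* Fix $0\le\phi\le1$ and $k\ge1$, and set

$$
p=\langle\pi_k,\phi\rangle,\qquad \psi=G_k\cdot(P_k\phi-p).
$$

Since $G_k\pi_{k-1}$ is proportional to $\pi_k$ and $P_k$ preserves $\pi_k$, we have $\langle\pi_{k-1},\psi\rangle=0$.

The minimum in (2) is at least $\pi_k^d(y)/\|\pi_k^d\|$. Hence $P_k(x,\cdot)\ge\theta_k\pi_k$, and in particular $\theta_k\le1$. Applying this to $\phi$ and to $1-\phi$ gives

$$
-(1-\theta_k)p\le P_k\phi-p\le(1-\theta_k)(1-p). \tag{7}
$$

By (1), it follows that $\psi=r_k(\phi'-p)$ for a nonrandom function $0\le\phi'\le1$. Therefore

$$
E\big[\langle\mu_k-\pi_k,\phi\rangle\,\big|\,\mathcal F_{k-1}\big]
=\frac{\langle\mu_{k-1},\psi\rangle}{\langle\mu_{k-1},G_k\rangle}
=r_k\,\frac{\langle\mu_{k-1}-\pi_{k-1},\phi'\rangle}{\langle\mu_{k-1},G_k\rangle}, \tag{8}
$$

and the denominator is at least $1$. Given $\mathcal F_{k-1}$, the quantity $\langle\mu_k,\phi\rangle$ is an average of $N_k$ independent variables in $[0,1]$, so its variance is at most $1/(4N_k)$. Adding the variance and the squared mean,

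$$
E\big[\langle\mu_k-\pi_k,\phi\rangle^2\,\big|\,\mathcal F_{k-1}\big]
\le\frac1{4N_k}+r_k^2\langle\mu_{k-1}-\pi_{k-1},\phi'\rangle^2. \tag{9}
$$

Taking expectations proves the recursion in (5).

For $k=0$, let $f=\phi-\frac12$ and $Z=N_0^{-1}\sum_i\delta_{x_0^i}-\nu$. The definition of $\mu_0$ reads $\langle\mu_0,f\rangle(1+\langle Z,w\rangle)=\langle\pi_0,f\rangle+\langle Z,wf\rangle$, that is,

$$
\langle\mu_0-\pi_0,\phi\rangle=\langle Z,wf\rangle-\langle\mu_0,f\rangle\langle Z,w\rangle.
$$

By independence and $|f|\le\frac12$, each term on the right has $L^2$ norm at most $\frac12\sqrt{\langle\nu,w^2\rangle/N_0}$. Since $\langle\nu,w^2\rangle=\langle\pi_0,w\rangle\le\|w\|$, this completes (5).

Finally, $\|\pi_k^d\|\le e^{(H_u-H_l)/T_k}/\lambda(\mathcal X)$ gives $\theta_k\ge\epsilon_k$. As $e_k\le 1/(2\sqrt{N_k})+r_ke_{k-1}$, induction gives $e_k\le c_k$. The Cauchy–Schwarz inequality and scaling by $\|\phi\|$ finish the proof. ∎

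**Remark 1:** Theorem 1 retains the content of (3) and (4) in the following ways.

- The recursions in (4) and (6) coincide whenever $\epsilon_k\le1/2$. Since $\varepsilon_k\lambda(\mathcal X)\le1$, this holds as soon as $T_k\le(H_u-H_l)/\log2$.
- The proof in [9] identifies $\mu_k$ with $N_k^{-1}\sum_iP_k(\tilde x_k^i,\cdot)$, which omits the randomness of the move. If that is taken as the definition of $\mu_k$, then (8) is unchanged, and (7) bounds the conditional variance by $(1-\theta_k)^2/(4N_k)$. Our proof then gives the recursion in (4), started at $c_0$, for every value of $\epsilon_k$.
- Inequality (9) is a valid conditional form of the bound. Also, by Jensen's inequality, the random variable on the left of (3) has $L^2$ norm at most $c_k\|\phi\|$.

The bound is used in [9] to choose cooling schedules and sample sizes. Recursion (5) gives explicit conditions for this purpose.

**Corollary 1.1:** Suppose that Assumption 1 holds, $T_k\to0$, $N_k\theta_k\to\infty$, and $H^*\Delta_k\le\theta_k/2$ for all large $k$. Then $e_k\to0$.

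*Proof of Corollary 1.1:* Fix $\eta>0$. For large $k$ we have $r_k^2\le e^{-\theta_k}\le1-\theta_k/2$ and $1/(4N_k)\le\eta\theta_k/2$. Thus (5) gives

$$
e_k^2-\eta\le(1-\theta_k/2)(e_{k-1}^2-\eta).
$$

Since $1/T_k\to\infty$, the series $\sum\Delta_k$ diverges, and hence so does $\sum\theta_k$. Iterating yields $\limsup_k e_k^2\le\eta$. ∎

**Remark 2:** Suppose $\varepsilon_k\lambda(\mathcal X)=\varepsilon$ is constant.

- Corollary 2.1 of [9] considers $T_k=T/\log(k+1)$ with $a=(H_u-H_l)/T<1$. Here $\theta_k\ge\varepsilon(k+1)^{-a}$ and $\Delta_k\le1/(Tk)$. The error therefore tends to zero whenever $N_k/k^a\to\infty$, for every $\varepsilon>0$.
- Replacing $\epsilon_k$ by $\theta_k$ also permits polynomial cooling. Let $\mathcal X$ be convex with diameter $D$, and let $H$ be $L$-Lipschitz with maximizer $x^*$. For $T_k\le1$, restricting the integral to $x^*+T_k(\mathcal X-x^*)$ gives
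$$
\theta_k=\varepsilon_k\int_{\mathcal X}e^{(H(x)-H^*)/T_k}dx\ge\varepsilon e^{-LD}T_k^n.
$$
So Corollary 1.1 applies to $T_k=(k+1)^{-\gamma}$ when $0<\gamma<1/(n+1)$ and $N_k/k^{n\gamma}\to\infty$.

### B. Necessity of the Corrections

**Proposition 1:** The bound $E|\langle\mu_k-\pi_k,\phi\rangle|\le c_k\|\phi\|$ of Theorem 1 becomes false, already at $k=1$, under any one of the following changes:

1. The expectation is conditioned on $\mathcal F_{k-1}$.
2. The constant $c_0$ is replaced by $\|w\|^2/N_0$, or by any quantity that is $o(N_0^{-1/2})$.
3. The coefficient $\max\{1-\epsilon_k,1/2\}$ is replaced by $1-\epsilon_k$.

*Proof of Proposition 1:* Take $\mathcal X=[0,1]$, $H(x)=1+x$, $H_l=1$ and $H_u=2$. Let $\nu=\pi_0$ be uniform, $g_1\equiv1$, $\varepsilon_1=1$, and $T_1=1/\beta$ with $\beta>0$. Then $G_1(x)=e^{\beta x}$ and $\epsilon_1=e^{-\beta}$.

The density of $\pi_1$ is strictly increasing, so its median $m$ exceeds $1/2$. Let $\phi$ be the indicator of $[m,1]$, so that $p=1/2$. Upward proposals are always accepted, and hence

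$$
P_1\phi(x)-p=\tfrac12-m<0,\qquad x<m. \tag{10}
$$

(1) With probability $m^{N_0}>0$, every initial point lies below $m$. On this event, (10) and Jensen's inequality give

$$
E\big[|\langle\mu_1-\pi_1,\phi\rangle|\,\big|\,\mathcal F_0\big]\ge m-\tfrac12 .
$$

However, both $c_1$ and $\hat c_1$ tend to zero as $N_0,N_1\to\infty$.

(2) Under $\pi_0$, the function $\psi=G_1\cdot(P_1\phi-p)$ has mean zero and, by (10), variance $\sigma^2>0$. By (8), Jensen's inequality and the central limit theorem,

$$
E|\langle\mu_1-\pi_1,\phi\rangle|\ge e^{-\beta}E\left|\frac1{N_0}\sum_{i=1}^{N_0}\psi(x_0^i)\right|\ge\frac{e^{-\beta}\sigma}{4\sqrt{N_0}}
$$

for all large $N_0$ and every $N_1$. The last step uses that a standard normal variable exceeds $1$ in absolute value with probability greater than $1/4$. With $N_1=N_0^2$, the modified bound would be $o(N_0^{-1/2})$.

(3) Let $N_1=1$. Then $\langle\mu_1,\phi\rangle\in\{0,1\}$, so the absolute error is exactly $1/2$. As $N_0\to\infty$, the modified bound tends to $1-\epsilon_1$. It therefore fails for every $\epsilon_1\in(1/2,1)$. ∎

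### C. Comparison with Earlier Proofs

In [9, Lemma 2], the test function is centered at its mean under the reweighted sample. It then depends on that sample, and a bound in expectation for fixed test functions cannot be applied to it. In [2, Lemma 3.1], the difference of two ratios is split into two terms, each with a fixed test function. This is valid, but gives the propagation factor $2\|G_k\|$. Even with an additional factor $1-\epsilon_k$, that exceeds one whenever $\epsilon_k<1/2$. The analysis of annealed models with a prescribed schedule in [5] avoids this growth through Dobrushin coefficients, estimates for multi-step semigroups, and a sum over past sampling errors.

Centering at the deterministic value $p$ leaves the single term (8), so no splitting and no multi-step estimate is needed. Minorizing by $\pi_k$ produces (7) already centered at the same value $p$, which removes the ergodicity theorem and improves $\epsilon_k$ to $\theta_k$. Treating resampling and the move as one draw from $\tilde\mu_kP_k$ leaves only one variance to bound.

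## IV. CONCLUSION AND FUTURE RESEARCH

After three necessary corrections, the error bound of Zhou and Chen follows from identity (8) and the variance bound for a bounded average. The same calculation controls the mean square error and covers faster cooling schedules.

The argument requires $\phi'$ to be nonrandom. Like the analysis in [9], it therefore does not cover temperatures computed from the current population, which are used in the experiments of that paper. An equally short treatment of such schedules would be of interest.
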